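\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\bR}{\mathbb{R}}

\title{\LARGE\bf Distributed Formation Control Among Well-Spaced Moving Obstacles:\\ Exact Fixed-Time Tracking with a Sharp Spacing Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies $n$ velocity-controlled robots, in dimension at least two, that must track a time-varying formation while keeping a distance $d$ from each other and from moving obstacles. The prescribed formation may run through obstacles or overlap itself. We assume that the obstacles stay at least $\sigma>(n+1)d$ apart, that a leader of bounded speed is estimated over a connected graph, and that sensing and communication are delay-free within distance $9nd$. A distributed hybrid controller is constructed that keeps every safe initial state safe and has a settling time independent of the initial state and of the obstacles. After this time, the formation is tracked exactly at every instant at which it is collision-free. At all other instants, the error is at most $(1+\varepsilon)n$ times the local overlap of the formation, for any chosen $\varepsilon\in(0,1]$. No controller can replace the factor $n$ by a smaller one, and none can give these guarantees for any $\sigma<(n+1)d$.
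\end{abstract}

\section{Introduction}\label{sec1}

A team of robots that carries a load or a sensor array has to hold a prescribed shape, give way to obstacles, and then return to that shape. When the mission has a deadline, the time needed to reach the shape should be known before the initial positions are. The difficulty is that the two tasks can conflict, both during the transient and after the formation has been reached.

The \textit{null-space-based behavioral} (NSB) approach \cite{antonelli} resolves such conflicts by projecting the formation velocity onto the null space of the avoidance task. Zhou, Cheng, Xia and Liu \cite{source} combined it with fixed-time feedback \cite{polyakov} and a distributed estimator. Their Theorem~1 asserts that both tasks hold for all times after a settling time. This cannot be true without further hypotheses. The two conclusions contradict each other when a target enters a repulsive zone, and the merged velocity can stall even when the target is free (Section~\ref{sec4}). The sequel \cite{sequel} adds an escape term and treats second-order agents. Its merging theorem states lower bounds on distances, with a reduced safety radius and only after the settling time. Further fixed-time and prescribed-time NSB designs for second-order agents appear in \cite{zheng,xiao}.

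Outside the NSB framework, barrier certificates preserve safety \cite{wang} but admit deadlocks \cite{grover}. Prescribed-time navigation of one robot among static obstacles is achieved in \cite{vrohidis}, and time-varying barriers enforce a deadline for reaching a target set in \cite{gadginmath}. Recently, Purswani, Agarwal and Tiwari \cite{purswani} certified collision avoidance together with exact tracking of time-varying formations. Their result has no obstacles, its settling time depends on the initial error, and it needs a formation clearance that dominates the initial disagreement.

This paper proves a corrected and stronger form of \cite[Theorem~1]{source} for the same single-integrator model, using a new merging rule. Suppose that the obstacles stay at least $\sigma>(n+1)d$ apart and that data are available without delay within distance $9nd$. Then a safe start remains safe at all times. After a fixed time, both tasks hold at \emph{every instant at which they are compatible}. No initial state is excluded, no clearance margin is needed, and there is no recovery delay after a conflict. During a conflict, the formation error is at most $(1+\varepsilon)n$ times the depth of the conflict. Both constants, $(n+1)d$ and $n$, are shown to be optimal. We know of no earlier controller with these guarantees.

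The rule acts on positions. Each robot runs a nominal fixed-time trajectory that ignores collisions. A binary hierarchy of small sidesteps keeps the nominal points distinct, and an explicit local map expands them to a safe configuration. Several ingredients have precedents. Working with points in place of solid bodies is the idea of the navigation transformation \cite{loizou,vrohidis}, and a logic variable for choosing the side of an obstacle is used in \cite{sanfelice}. Sums of unit vectors, which form the gradient of $\sum_{j<k}\|x_j-x_k\|$, were used by Kovalev \cite{kovalev} to retract finite sets by contraction. Straight chains of touching balls are a known obstruction for hard spheres \cite{bbk}. The new elements are the hierarchy and a weighting of the unit vectors by a shortest-path slack. This weighting makes the expansion local and keeps the obstacles fixed, with no loss of margin.

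Section~\ref{sec2} states the problem. Section~\ref{sec3} builds the controller and gives the main theorem. Section~\ref{sec4} contains the examples and lower bounds, and Section~\ref{sec6} concludes.

\textit{Notation:} $\|\cdot\|$ is the Euclidean norm, and $E_1,E_2$ are the first two coordinate unit vectors of $\bR^m$. For a family $x=(x_k)$ of vectors, $\|x\|_*:=\max_k\|x_k\|$. We write $a_+:=\max\{a,0\}$ and $a^{[\mu]}:=|a|^\mu\,\mathrm{sgn}(a)$, the latter componentwise for vectors. Exponents $\mu>1>\nu>0$ are fixed throughout.

\section{Preliminaries and Problem Setting}\label{sec2}

\subsection{Fixed-Time Stability}

A quantity converges in \textit{fixed time} if it vanishes after a time that is bounded independently of the initial state. We use the scalar form of Polyakov's criterion.

\begin{lemma}\cite{polyakov}\label{lem:fixed}
Let $X:[0,\infty)\to[0,\infty)$ be locally absolutely continuous, and let $c_1,c_2>0$. If $\dot X\le-c_1X^\mu-c_2X^\nu$ almost everywhere on $\{X>0\}$, then $X$ is nonincreasing and $X(t)=0$ for
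\[
t\ge\frac1{c_1(\mu-1)}+\frac1{c_2(1-\nu)}.
\]
\end{lemma}

\subsection{Problem Setting}

The robots $i\in V=\{1,\dots,n\}$ obey
\begin{equation}\label{eq:plant}
\dot p_i=v_i,\qquad p_i\in\bR^m,\quad m\ge2.
\end{equation}
The target of robot $i$ is $r_i(t):=p_0(t)+p_{i0}(t)$, where $p_0$ is a virtual leader and $p_{i0}$ is an offset. The leader is estimated over an undirected graph $G$ on $V$ with weights $a_{ij}\ge0$ and Laplacian $L$. Put $b_i>0$ if robot $i$ measures $p_0$, and $b_i=0$ otherwise.

\begin{assumption}\label{as1}
$G$ is connected and some $b_i$ is positive. The leader and the offsets are locally Lipschitz, and $\|\dot p_0\|_\infty\le K_3$ almost everywhere for a known $K_3$.
\end{assumption}

The matrix $H:=L+\mathrm{diag}\{b_1,\dots,b_n\}$ is then positive definite. Let $\lambda_H$ be its least eigenvalue.

The obstacles form a finite set $O$ and have positions $p_o(t)$. Robots and obstacles are both called \textit{bodies}, and $d>0$ is the required distance between any two bodies.

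\begin{assumption}\label{as2}
The obstacle trajectories are locally Lipschitz, and distinct obstacles are always at distance at least $\sigma$, where $\sigma>(n+1)d$. If $|O|\le1$, take $\sigma=\infty$.
\end{assumption}

A \textit{configuration} is a family $x=(x_k)_{k\in V\cup O}$ of points. In every configuration considered at time $t$, including $p(t)$ and $r(t)$, the obstacle entries are the true positions $p_o(t)$. A family of points is \textit{$\delta$-separated} if all its pairwise distances are at least $\delta$. A configuration is \textit{safe} if it is $d$-separated. The \textit{overlap} of body $k$ and the \textit{local overlap} at robot $i$ are
\begin{align}
\theta_k(x)&:=\max_{j\ne k}\,(d-\|x_k-x_j\|)_+,\nonumber\\
\Theta_i(x)&:=\max\{\theta_k(x):\|x_k-x_i\|\le7nd\},\label{eq:Theta}
\end{align}
where an empty maximum is $0$. Both lie in $[0,d]$ and vanish on safe configurations. We do not assume that $r(t)$ is safe.

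Robot $i$ knows its label, the design constants, its position, and the current value and derivative of its offset. It communicates with its neighbors in $G$ and with the robots within a distance $R$. It also measures the positions and velocities of the obstacles within distance $R$. These data arrive without delay, and no future values are available. The objective is to keep $p(t)$ safe and, after a fixed time, to have $p(t)=r(t)$ whenever $r(t)$ is safe.

\section{Fixed-Time Behavioral Control}\label{sec3}

The cooperative behavior produces a nominal configuration $y(t)$. The collision avoidance behavior turns it first into a configuration $q(t)$ of distinct points and then into a safe configuration $\xi(t)$. The merged velocity makes the robots follow $\xi(t)$. Fix $\varepsilon\in(0,1]$ and set
\begin{align}
N&:=\lceil\log_2(n+1)\rceil,\qquad \delta_\ell:=16^{-\ell}\,\varepsilon d/3,\nonumber\\
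g&:=\min\{\sigma-(n+1)d,\ 2nd\},\label{eq:const}\\
\eta&:=g/(4n),\qquad M:=\lceil 2nd/g\rceil.\nonumber
\end{align}
Note that $2^N\le2n$, $2\eta\le d$ and $2M\eta\ge d$.

\subsection{Collision Avoidance Behavior}\label{sec3.1}

\subsubsection{One sidestep}
Let $\lambda>0$. Consider a moving point $b(t)$ and a finite family $A$ of moving points that is always $8\lambda$-separated. An \textit{encounter} with $a\in A$ begins as soon as $\|b-a\|\le3\lambda$ and ends when $\|b-a\|$ next equals $4\lambda$. During it, all other members of $A$ are at least $4\lambda$ away from $b$, so encounters do not overlap.

During an encounter, put $z:=b-a$ and maintain a unit vector $\omega$ as follows.
\begin{itemize}
\item Initially, $\omega=E_1$ if $E_1^\top z\ge0$, and $\omega=-E_1$ otherwise.
\item Hold $\omega$ constant until a time $t_*$ at which $\omega^\top z=-\lambda/4$.
\item Then make a half-turn. Let $\chi=1$ if $E_2^\top z(t_*)\ge0$ and $\chi=-1$ otherwise, and set
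\begin{align*}
\omega(t)&=\omega(t_*)\cos\psi(t)+\chi E_2\sin\psi(t),\\
\psi(t)&=\frac{4\pi}{\lambda}\int_{t_*}^t\|\dot z(s)\|\,ds.
\end{align*}
When $\psi$ reaches $\pi$, return to holding.
\end{itemize}
In particular, $\omega=\pm E_1$ while it is held. With $\varphi(s):=\min\{1,(3-s)_+\}$, the output is
\begin{equation}\label{eq:side}
\tilde b:=b+\lambda\,\varphi(\|z\|/\lambda)\,\omega
\end{equation}
during encounters, and $\tilde b:=b$ at other times.

\begin{lemma}\label{lem:side}
If $b$ and the members of $A$ are locally Lipschitz, then so is $\tilde b$, and the rule switches finitely often on bounded intervals. Moreover:
\begin{itemize}
\item[(a)] $\|\tilde b-b\|\le\lambda$, and $\tilde b=b$ whenever $\|b-a\|\ge3\lambda$ for all $a\in A$;
\item[(b)] $\|\tilde b-a\|\ge\lambda/2$ for all $a\in A$;
\item[(c)] $\|\dot{\tilde b}\|\le32W$ almost everywhere, where $W(t)$ is the largest speed among $b$ and the members of $A$.
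\end{itemize}
\end{lemma}

\begin{proof}
The relative position $z$ travels at least $\lambda$ in a completed encounter, and exactly $\lambda/4$ in a completed half-turn. Speeds are locally bounded, so switches do not accumulate. The offset in \eqref{eq:side} vanishes when an encounter ends, and when one begins at a positive time. Hence $\tilde b$ is continuous. Claim (a) is immediate. Between switches,
\[
\|\dot{\tilde b}\|\le\|\dot b\|+(1+4\pi)\|\dot z\|\le(3+8\pi)W\le32W,
\]
which gives (c) and the Lipschitz property.

During a half-turn, $\|z(t)-z(t_*)\|\le\lambda/4$ and
\[
\omega(t)^\top z(t_*)=-\tfrac\lambda4\cos\psi+|E_2^\top z(t_*)|\sin\psi\ge-\tfrac\lambda4.
\]
Thus $\omega^\top z\ge-\lambda/2$ during the turn, and $\omega^\top z\ge0$ when $\psi=\pi$. Every holding period therefore starts with $\omega^\top z\ge0$ and satisfies $\omega^\top z\ge-\lambda/4$ throughout.

Consider an encounter with $a$. If $\|z\|\le2\lambda$, then $\|\tilde b-a\|\ge\omega^\top(z+\lambda\omega)\ge\lambda/2$. If $\|z\|>2\lambda$, then $\|\tilde b-a\|\ge\lambda$. The other members of $A$ are at least $3\lambda$ away from $\tilde b$. Outside encounters, all members are. This proves (b).
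\end{proof}

\subsubsection{Separating all points}
Give robot $i$ the label $i$ and every obstacle the label $0$. For $0\le\ell\le N$, a \textit{level-$\ell$ group} consists of the bodies with a given value of $\lfloor\text{label}/2^\ell\rfloor$. Each level-$(\ell+1)$ group is the union of two level-$\ell$ groups, possibly empty: a group $A$ whose binary digit $\ell$ is $0$, and a group $B$ whose digit $\ell$ is $1$.

Start from $y^0:=y$. To obtain $y^{\ell+1}$ from $y^\ell$, leave each such $A$ unchanged, and let every member of the corresponding $B$ sidestep $A$ by \eqref{eq:side} with $\lambda=\delta_\ell/8$. Obstacles are never moved, because all their digits are $0$. Put $q:=y^N$.

\begin{lemma}\label{lem:sep}
Let Assumption~\ref{as2} hold and let $y$ be locally Lipschitz. Then $q$ is well defined and locally Lipschitz, with finitely many switches on bounded intervals. Moreover:
\begin{itemize}
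\item[(a)] $q(t)$ is $\delta_N$-separated for all $t\ge0$;
\item[(b)] $\sum_\ell\|y^{\ell+1}_k-y^\ell_k\|\le\delta_0/7$ for every body $k$, and $q_k=y_k$ whenever $\theta_k(y)\le d-\delta_0$;
\item[(c)] $\|\dot q\|_*\le32^N\|\dot y\|_*$ almost everywhere.
\end{itemize}
\end{lemma}

\begin{proof}
We show by induction that every level-$\ell$ group is $\delta_\ell$-separated in $y^\ell$. The level-$0$ groups are the single robots and the set $O$, and $\sigma\ge\delta_0$. If the claim holds at level $\ell$, then Lemma~\ref{lem:side} applies with $8\lambda=\delta_\ell$. After the sidesteps, distances are at least $8\lambda$ within $A$, at least $6\lambda$ within $B$, and at least $\lambda/2=\delta_{\ell+1}$ between $A$ and $B$. This completes the induction. There is only one level-$N$ group, so (a) follows. Regularity and (c) follow from $N$ applications of Lemma~\ref{lem:side}.

The sum in (b) is at most $\sum_\ell\delta_\ell/8\le2\delta_0/15\le\delta_0/7$. If $q_k\ne y_k$, then $\|y_k^\ell-y_j^\ell\|<3\delta_\ell/8$ for some $\ell$ and some $j\ne k$. Hence $\|y_k-y_j\|<3\delta_0/8+2\delta_0/7<\delta_0$, so that $\theta_k(y)>d-\delta_0$.
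\end{proof}

\subsubsection{Expanding to a safe configuration}
Let $x$ be a configuration of distinct points. Write $s_{jk}:=\|x_j-x_k\|$ and $e_{jk}:=(x_j-x_k)/s_{jk}$. The \textit{slack} of a chain of bodies $k_0,\dots,k_h$ is $\sum_{l=1}^h(s_{k_{l-1}k_l}-d)_+$. Let $D_{jk}$ be the least slack of a chain from $j$ to $k$, with $D_{jj}=0$. It suffices to consider chains without repeated bodies. The function $D$ is symmetric, obeys the triangle inequality, and satisfies $D_{jk}\le(s_{jk}-d)_+$.

Each overlapping body pushes the others away, with a strength that decreases as slack is used up:
\begin{align}
\alpha_k&:=\min\{\eta,\theta_k(x)/2\},\nonumber\\
w_{jk}&:=\Big(\alpha_k-\frac{D_{jk}}{2n}\Big)_+,\qquad
u_j:=\sum_{k\ne j}w_{jk}e_{jk}.\label{eq:push}
\end{align}
An obstacle cannot be pushed, so its push is subtracted from the bodies around it. Let $S(u,\tau):=(\|u\|-\tau)_+\,u/\|u\|$ for $\tau\ge0$, with $S(0,\tau):=0$, and define
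\begin{equation}\label{eq:P}
c_j:=\sum_{o\in O}S(u_o,D_{jo}/2),\qquad P_j(x):=x_j+u_j-c_j.
\end{equation}
The map $S$ is $1$-Lipschitz in $\tau$. It is also $1$-Lipschitz in $u$, since it is the identity minus the projection onto a ball.

\begin{lemma}\label{lem:exp}
Under Assumption~\ref{as2}, the map $P=(P_j)$ has the following properties.
\begin{itemize}
\item[(a)] $P_o(x)=x_o$ for every $o\in O$.
\item[(b)] $\|P_j(x)-P_k(x)\|\ge\min\{d,\ s_{jk}+2\eta\}$ for $j\ne k$.
\item[(c)] Deleting any bodies $k$ with $s_{ik}\ge3nd$, while keeping the constants fixed, does not change $P_i(x)$. Also,
\[
\|P_i(x)-x_i\|\le2n\max\{\alpha_k:s_{ik}<3nd\}.
\]
\item[(d)] If $x(t)$ is locally Lipschitz and $\delta$-separated, then $P(x(t))$ is locally Lipschitz and, almost everywhere,
\[
\|\tfrac{d}{dt}P(x)\|_*\le n(6+4\eta/\delta)\|\dot x\|_*.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Suppose a chain without repetitions contains two obstacles. Between two consecutive ones it has at most $n+1$ links, of total length at least $\sigma$. Its slack is then at least $\sigma-(n+1)d\ge g$. So a chain without repetitions and with slack less than $g$ contains at most one obstacle, and has at most $n$ links. Consequently,
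\begin{align}
&D_{oo'}\ge g\quad\text{for distinct }o,o'\in O,\label{eq:far}\\
&D_{jk}<g\ \Longrightarrow\ s_{jk}\le nd+D_{jk}<3nd.\label{eq:near}
\end{align}

Call $k$ \textit{close} to $j$ if $D_{jk}<g/2$. By \eqref{eq:far}, at most one obstacle is close to any body, and an obstacle is close to itself. Since $2n\eta=g/2$, we have $w_{jk}=0$ unless $k$ is close to $j$. Thus $u_j$ has at most $n$ nonzero terms, and
\begin{equation}\label{eq:ubound}
\|u_j\|\le n\max\{\alpha_k:k\text{ close to }j\}\le g/4.
\end{equation}
It follows that only an obstacle close to $j$ can contribute to $c_j$. In particular $c_o=u_o$, which is (a).

For (b), we first show that
\begin{equation}\label{eq:c}
\|c_j-c_k\|\le D_{jk}/2.
\end{equation}
If at most one obstacle contributes to $c_j$ and $c_k$ together, this follows from the Lipschitz property of $S$ in $\tau$. Otherwise, distinct obstacles $o$ and $o'$ give nonzero contributions to $c_j$ and $c_k$, respectively. Then \eqref{eq:ubound}, \eqref{eq:far} and the triangle inequality give
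\[
\|c_j\|+\|c_k\|\le\tfrac12(g-D_{jo}-D_{ko'})\le\tfrac12D_{jk}.
\]

Claim (b) is clear for two obstacles, so let $j$ be a robot. For $l\notin\{j,k\}$, direct expansion gives
\[
s_{jk}\,e_{jk}^\top(e_{jl}-e_{kl})=(s_{jl}+s_{kl})(1-e_{jl}^\top e_{kl})\ge0.
\]
Therefore
\[
e_{jk}^\top(w_{jl}e_{jl}-w_{kl}e_{kl})\ge-|w_{jl}-w_{kl}|\ge-\frac{D_{jk}}{2n}.
\]
At most $n$ indices $l\notin\{j,k\}$ give a nonzero term. They are among $n-2$ robots and two obstacles if $k$ is a robot, and among $n-1$ robots and one obstacle if $k$ is an obstacle. Summing, and using \eqref{eq:c}, we obtain
\begin{equation}\label{eq:key}
e_{jk}^\top\big(P_j(x)-P_k(x)\big)\ge s_{jk}+w_{jk}+w_{kj}-D_{jk}.
\end{equation}
If $s_{jk}\ge d$, then $D_{jk}\le s_{jk}-d$, and the right side is at least $d$. If $s_{jk}<d$, then $D_{jk}=0$ and
\[
w_{jk}+w_{kj}=\alpha_k+\alpha_j\ge\min\{2\eta,\ d-s_{jk}\}.
\]
This proves (b).

For (c), put $\mathcal N:=\{k:D_{ik}<g\}$. The nonzero terms of $P_i$ involve only bodies that are close to $i$, or close to an obstacle that is close to $i$. These bodies lie in $\mathcal N$. So do the corresponding minimizing chains, and all bodies that overlap a member of $\mathcal N$. Deleting bodies outside $\mathcal N$ thus leaves these terms unchanged. It creates no new terms, because it cannot decrease $D$. Now (c) follows from \eqref{eq:near} and \eqref{eq:ubound}.

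For (d), all quantities above are locally Lipschitz in $t$. Almost everywhere, a finite minimum or maximum has the derivative of an active branch, and a Lipschitz function has zero derivative on its zero set. Put $W:=\|\dot x\|_*$. Then $|\dot\alpha_k|\le W$ and $\|\dot e_{jk}\|\le2W/\delta$. Where $D_{jk}<g$, a minimizing chain has at most $n$ links, so $|\dot D_{jk}|\le2nW$. Hence $|\dot w_{jk}|\le2W$ and
\begin{align*}
\|\dot u_j\|&\le2nW(1+\eta/\delta),\\
\|\dot c_j\|&\le2nW(1+\eta/\delta)+nW.
\end{align*}
Adding $\|\dot x_j\|\le W\le nW$ gives (d).
\end{proof}

The output $\xi$ of the collision avoidance behavior is defined, at each instant, by
\begin{equation}\label{eq:xi}
q^0:=q,\qquad q^{h+1}:=P(q^h),\qquad \xi:=q^M.
\end{equation}
If $\sigma\ge(3n+1)d$, then $M=1$ and $P$ is applied only once.

\subsection{Fixed-Time State Estimator and Cooperative Behavior}

We estimate the leader as in \cite{source,sequel}:
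\begin{align}
\dot{\hat p}_i&=-K_1\zeta_i^{[\mu]}-K_2\zeta_i^{[\nu]}-K_3\,\mathrm{sgn}(\zeta_i),\label{eq:est}\\
\zeta_i&:=\sum_{j\in V}a_{ij}(\hat p_i-\hat p_j)+b_i(\hat p_i-p_0),\nonumber
\end{align}
with $K_1,K_2>0$ and solutions in the sense of Filippov. For gains $\beta_1,\beta_2>0$, let
\[
\Phi(z):=(\beta_1\|z\|^\mu+\beta_2\|z\|^\nu)\,z/\|z\|,\qquad\Phi(0):=0.
\]
The nominal point of robot $i$ starts at $y_i(0)=p_i(0)$ and obeys
\begin{equation}\label{eq:nom}
\dot y_i=\dot{\hat p}_i+\dot p_{i0}-\Phi(y_i-\hat p_i-p_{i0}).
\end{equation}
Define $T:=\max\{T_E,T_f\}$, where
\begin{align*}
T_E&:=\frac{(mn)^{(\mu-1)/2}}{\lambda_HK_1(\mu-1)}+\frac1{\lambda_HK_2(1-\nu)},\\
T_f&:=\frac1{\beta_1(\mu-1)}+\frac1{\beta_2(1-\nu)}.
\end{align*}
The next lemma is standard. We include its proof to fix the constants.

\begin{lemma}\label{lem:nom}
Under Assumption~\ref{as1}, every maximal solution of \eqref{eq:est}--\eqref{eq:nom} is defined and locally Lipschitz on $[0,\infty)$, and $y(t)=r(t)$ for all $t\ge T$.
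\end{lemma}

\begin{proof}
Stack the errors $\hat p_i-p_0$ into $\bar p$, so that $\zeta=(H\otimes I_m)\bar p$. Let $X:=(\lambda_H\bar p^\top(H\otimes I_m)\bar p)^{1/2}$. Then $X\le\|\zeta\|$. In $\zeta^\top\dot{\bar p}$, the sign term contributes $-K_3\|\zeta\|_1$ for every Filippov selection, and the leader contributes at most $K_3\|\zeta\|_1$. Comparison of norms on $\bR^{mn}$ then gives
\begin{align*}
X\dot X&=\lambda_H\zeta^\top\dot{\bar p}\\
&\le-\lambda_H\big(K_1(mn)^{\frac{1-\mu}2}X^{1+\mu}+K_2X^{1+\nu}\big).
\end{align*}
So $\bar p$ is bounded, and $\hat p$ is global and locally Lipschitz. By Lemma~\ref{lem:fixed}, $\bar p=0$ for $t\ge T_E$. The vector $z=y_i-\hat p_i-p_{i0}$ satisfies $\dot z=-\Phi(z)$ from time $0$ on. Lemma~\ref{lem:fixed}, applied to $\|z\|$, shows that it is bounded and vanishes for $t\ge T_f$.
\end{proof}

\subsection{Merged Desired Velocities}

The nominal configuration \eqref{eq:nom} is the input of the collision avoidance behavior. With its output \eqref{eq:xi}, the merged velocity is
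\begin{equation}\label{eq:v}
v_i=\dot\xi_i-\Phi(p_i-\xi_i),\qquad i\in V.
\end{equation}
For almost every $t$, the derivative $\dot\xi_i$ is obtained from current positions, velocities and sidestep states by the chain rule, using one-sided derivatives of norms, maxima and minima. Each stage uses only the preceding one, so there is no algebraic loop.

\begin{theorem}\label{thm:main}
Let $n\ge1$, $m\ge2$ and $\varepsilon\in(0,1]$, and let Assumptions~\ref{as1} and~\ref{as2} hold. For all initial positions and estimates, every maximal solution of \eqref{eq:plant} under \eqref{eq:v} is defined on $[0,\infty)$. It has locally bounded velocities and finitely many sidestep switches on bounded intervals, and it satisfies the following.
\begin{itemize}
\item[(i)] If $p(0)$ is safe, then $p(t)$ is safe for all $t\ge0$. In any case, $p(t)$ is safe for all $t\ge T_f$.
\item[(ii)] For all $t\ge T$ and $i\in V$,
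\begin{equation}\label{eq:main}
\|p_i(t)-p_0(t)-p_{i0}(t)\|\le(1+\varepsilon)\,n\,\Theta_i(r(t)).
\end{equation}
In particular, $p(t)=r(t)$ at every $t\ge T$ at which $r(t)$ is safe.
\item[(iii)] For almost all $t\ge T$,
\[
\|v_i(t)\|\le3\varepsilon^{-1}(2n)^9(8n)^M\,\|\dot r(t)\|_*,
\]
where $\|\dot r\|_*$ is the largest speed of a target or obstacle.
\item[(iv)] Apart from the estimator on $G$, computing $v_i$ takes $N+M$ successive exchanges, each involving only bodies within distance $R=9nd$ of $p_i$.
\end{itemize}
\end{theorem}

The two conclusions of \cite[Theorem~1]{source} can hold together only at instants when $r(t)$ is safe. Theorem~\ref{thm:main} gives them at all such instants after $T$. By \eqref{eq:Theta}, it also shows that a robot is not disturbed by conflicts farther than $7nd$ from its target. The proof is given in the Appendix.

\begin{remark}
The time $T$ is the settling bound of the cooperative behavior alone, so collision avoidance adds nothing to it. It does not depend on $d$, $\sigma$, $\varepsilon$, or the number and speeds of the obstacles. Increasing $K_1,K_2,\beta_1,\beta_2$ makes it as small as desired. As with any fixed-time law, the speeds before $T$ grow with the initial error. The constant in (iii) is not optimized. It is polynomial in $n$ for $\sigma\ge(3n+1)d$ and grows without bound as $\sigma\downarrow(n+1)d$.
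\end{remark}

\begin{remark}
Suppose that a measurable disturbance of norm at most $\Delta$ is added to \eqref{eq:plant}. Add the term $-\Delta(p_i-\xi_i)/\|p_i-\xi_i\|$ to \eqref{eq:v}, in the sense of Filippov. Then $\|p_i-\xi_i\|$ still satisfies the inequality of Lemma~\ref{lem:fixed} with gains $\beta_1,\beta_2$. The proofs of (i), (ii) and (iv) use nothing else about the plant, so these statements remain valid.
\end{remark}

\section{Examples and Lower Bounds}\label{sec4}

The examples below are solved analytically; no numerical simulation is reported.

First take one robot, a static obstacle at the origin, the static target $r_1=-2dE_1$, an exact estimate, and $p_1(0)=dE_1$. The merged velocity of \cite{source} is $v_{o}+(I-J^\dagger J)v_{f}$, with $J=p_1^\top$. The avoidance velocity $v_o$ vanishes because $\|p_1\|=d$. The formation velocity $v_f$ is parallel to $p_1-r_1$, and is therefore annihilated by $I-J^\dagger J=I-E_1E_1^\top$. So $dE_1$ is an equilibrium, although the target is safe.

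For the same data, \eqref{eq:P} gives $\xi_1=q_1$ if $\|q_1\|\ge d$, and $\xi_1=dq_1/\|q_1\|$ otherwise. In the second case, since $p_1=\xi_1$,
\[
v_1=\frac d{\|q_1\|}\,(I-J^\dagger J)\,\dot q_1.
\]
Thus the new rule reduces to a scaled null-space projection. The sidestep carries $q_1$ around the origin, and the robot slides around the repulsive zone and arrives by time $T$.

Some discontinuity, such as the switching in the sidestep, is unavoidable for the topological reason familiar from \cite{koditschek}. Safe solutions that were continuous in $(p_1(0),t)$ and all reached the target by time $T$ would contract $\{\|p_1\|\ge d\}$ to a point. This set is not contractible.

The next result concerns all safe motions. It therefore applies also to centralized controllers that know the future.

\begin{proposition}\label{prop}
Let $n\ge1$ and $m\ge2$.
\begin{itemize}
\item[(a)] Let $0<\sigma<(n+1)d$ and $t_1\ge0$. There are Lipschitz targets and two Lipschitz obstacles, always at least $\sigma$ apart, with the following properties. The configuration $r(t_1)$ is safe, but no locally Lipschitz motion with $p(t_1)=r(t_1)$ stays safe after $t_1$. Moreover, for no constant $C$ does a safe motion satisfy $\|p_i-r_i\|\le C\,\Theta_i(r)$ for all $i$ and all $t\ge t_1$.
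\item[(b)] For $0<\tau<d/(4n)$, there are static targets and one static obstacle with $\Theta_i(r)=\tau$ for all $i$, such that every safe $p$ satisfies
\[
\|p-r\|_*\ge(1-4n^2\tau/d)\,n\tau.
\]
\end{itemize}
\end{proposition}

\begin{proof}
For $0\le\tau\le d/2$, place an obstacle at the origin and let $r_i=i(d-\tau)E_1$. In case (a), place a second obstacle at $(n+1)(d-\tau)E_1$. Every overlap equals $\tau$.

Let $p$ be safe, and suppose that $\rho:=\|p-r\|_*<d/4$. For two consecutive bodies of the chain, the first coordinate of $p$ increases by at least $d/2-2\rho>0$. Their transverse components differ by at most $2\rho$. By safety, the first coordinate must therefore increase by at least
\begin{equation}\label{eq:gap}
\sqrt{d^2-4\rho^2}\ge d-4\rho^2/d.
\end{equation}

In case (a), summing \eqref{eq:gap} over the $n+1$ links gives $d-\tau\ge d-4\rho^2/d$. Hence every safe $p$ satisfies
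\begin{equation}\label{eq:sqrt}
\|p-r\|_*\ge\min\{d/4,\ \sqrt{d\tau}/2\}.
\end{equation}
Take $\tau(t)=\min\{(t-t_1)_+,\tau_0\}$, with $\tau_0\in(0,d/2]$ so small that $(n+1)(d-\tau_0)\ge\sigma$. Either of the motions excluded in (a) would give $\|p(t)-r(t)\|_*=O(t-t_1)$ as $t\downarrow t_1$. This contradicts \eqref{eq:sqrt}.

In case (b), we may assume $\rho\le n\tau<d/4$. Summing \eqref{eq:gap} over the $n$ links gives
\[
\rho\ge E_1^\top(p_n-r_n)\ge n\tau-4n\rho^2/d\ge n\tau-4n^3\tau^2/d,
\]
as claimed.
\end{proof}

Let $\sigma<(n+1)d$. Part (a) with $t_1=0$ shows that statement (i) of Theorem~\ref{thm:main} cannot be achieved with locally bounded velocities. With $t_1=T$, it shows that a safe motion cannot satisfy \eqref{eq:main} with any constant. Letting $\tau\to0$ in part (b) shows that $(1+\varepsilon)n$ cannot be replaced by a number below $n$, even with a single static obstacle.

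\section{Conclusions}\label{sec6}

For single-integrator robots with delay-free data within distance $9nd$, and obstacles at least $\sigma>(n+1)d$ apart, we have constructed a distributed controller that preserves safety. After a fixed time, it realizes the formation whenever the formation is itself safe. The spacing threshold is sharp, and so is the factor $n$ in the error bound. The borderline case $\sigma=(n+1)d$ remains open. Speed limits, communication delays and higher-order dynamics are not treated here.

\section*{Appendix: Proof of Theorem~\ref{thm:main}}

\textbf{Step 1: Solutions.} By Lemmas~\ref{lem:nom} and~\ref{lem:sep}, $y$ and $q$ are locally Lipschitz on $[0,\infty)$, the sidestep switches do not accumulate, and $q$ is $\delta_N$-separated. Lemma~\ref{lem:exp}(a),(b) and induction show that each $q^h$ has the true obstacle entries and satisfies
\begin{equation}\label{eq:iter}
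\|q_j^h-q_k^h\|\ge\min\{d,\ \|q_j-q_k\|+2h\eta\},\quad j\ne k.
\end{equation}
Hence all $q^h$ are well defined, and they are locally Lipschitz by Lemma~\ref{lem:exp}(d). Since $2M\eta\ge d$, the configuration $\xi(t)$ is safe for all $t\ge0$.

The error $z=p_i-\xi_i$ obeys $\dot z=-\Phi(z)$. By Lemma~\ref{lem:fixed},
\begin{align}
\|p_i(t)-\xi_i(t)\|&\le\|y_i(0)-\xi_i(0)\|, &&t\ge0,\label{eq:tr1}\\
p(t)&=\xi(t), &&t\ge T_f.\label{eq:tr2}
\end{align}
In particular, $p$ is defined for all times and $v$ is locally bounded.

\textbf{Step 2: Displacement in the expansion.} Fix a time. By \eqref{eq:iter}, $\theta_k(q^h)\le(\theta_k(q)-2h\eta)_+$. Lemma~\ref{lem:exp}(c) then gives
\begin{equation}\label{eq:round}
\|q_i^{h+1}-q_i^h\|\le n\max_k\,\min\{2\eta,(\theta_k(q)-2h\eta)_+\},
\end{equation}
where $k$ ranges over the bodies with $\|q_k^h-q_i^h\|<3nd$. For every $\theta\ge0$,
\begin{equation}\label{eq:sum}
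\sum_{h\ge0}\min\{2\eta,(\theta-2h\eta)_+\}=\theta.
\end{equation}
Using $\theta_k(q)\le d$ in \eqref{eq:round}, we first obtain
\begin{equation}\label{eq:total}
\sum_{h=0}^{M-1}\|q_i^{h+1}-q_i^h\|\le nd\qquad\text{for all }i\in V.
\end{equation}
So every body $k$ that occurs in \eqref{eq:round} satisfies $\|q_k-q_i\|<5nd$. A second use of \eqref{eq:round} and \eqref{eq:sum} yields
\begin{equation}\label{eq:local}
\|\xi_i-q_i\|\le n\max\{\theta_k(q):\|q_k-q_i\|<5nd\}.
\end{equation}

\textbf{Step 3: Displacement from the nominal point.} We claim that, at all times,
\begin{equation}\label{eq:dev}
\|\xi_i-y_i\|\le(1+\varepsilon)\,n\,\Theta_i(y).
\end{equation}
Lemma~\ref{lem:sep}(b) and \eqref{eq:total} always give
\begin{equation}\label{eq:crude}
\|\xi_i-y_i\|\le nd+\delta_0.
\end{equation}

\textit{Case A: $\Theta_i(y)>d-\delta_0$.} Since $\delta_0=\varepsilon d/3$ and $\varepsilon\le1$, we have $d+\delta_0\le(1+\varepsilon)(d-\delta_0)$. Thus \eqref{eq:crude} implies \eqref{eq:dev}.

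\textit{Case B: $\Theta_i(y)\le d-\delta_0$.} Every body $j$ with $\|q_j-q_i\|<(5n+1)d$ satisfies
\[
\|y_j-y_i\|\le(5n+1)d+2\delta_0/7\le7nd.
\]
Hence $\theta_j(y)\le\Theta_i(y)\le d-\delta_0$, and $q_j=y_j$ by Lemma~\ref{lem:sep}(b). This applies to $i$, to each body $k$ in \eqref{eq:local}, and to every body that overlaps such a $k$ in $q$. Therefore $q_i=y_i$ and $\theta_k(q)\le\theta_k(y)\le\Theta_i(y)$ for these $k$. Now \eqref{eq:local} implies \eqref{eq:dev}.

\textbf{Step 4: Statements (i) and (ii).} If $p(0)=y(0)$ is safe, then $\xi(0)=y(0)$ by \eqref{eq:dev}. By \eqref{eq:tr1}, $p=\xi$ at all times. For any other start, \eqref{eq:tr2} applies. As $\xi$ is always safe, (i) follows. For $t\ge T$ we have $p=\xi$ and, by Lemma~\ref{lem:nom}, $y=r$. Then \eqref{eq:dev} is exactly \eqref{eq:main}.

\textbf{Step 5: Statement (iii).} Apply Lemma~\ref{lem:exp}(d) to each round of \eqref{eq:xi}. In the first round, $\delta=\delta_N\le d$ and $\eta\le d/2$, so the factor is at most $8nd/\delta_N$. In later rounds, \eqref{eq:iter} allows $\delta=2\eta$, and the factor is $8n$. Together with Lemma~\ref{lem:sep}(c), this gives
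\[
\|\dot\xi\|_*\le(8n)^M\frac{d}{\delta_N}\,32^N\|\dot y\|_*
=\frac3\varepsilon\,2^{9N}(8n)^M\|\dot y\|_*.
\]
For almost all $t\ge T$, we have $v_i=\dot\xi_i$ and $\dot y=\dot r$. Since $2^N\le2n$, (iii) follows.

\textbf{Step 6: Statement (iv).} Call $y_i^\ell$ and $q_i^h$ the intermediate points of robot $i$. By Lemma~\ref{lem:sep}(b) and \eqref{eq:total}, each of them is within $nd+\delta_0$ of $\xi_i$. By \eqref{eq:tr1} and \eqref{eq:crude}, so is $p_i$. Thus every intermediate point is within $2(nd+\delta_0)\le3nd$ of $p_i$. The intermediate points of an obstacle equal its true position.

In each of the $N+M$ stages, robot $i$ needs only those intermediate points of the preceding stage that lie within $3nd$ of its own, together with their labels and velocities. For a sidestep this holds because $4\lambda\le\delta_0/2$, and for an expansion it is Lemma~\ref{lem:exp}(c). The bodies to which these points belong are within $3nd+3nd+3nd=9nd$ of $p_i$. This proves (iv). \hfill$\blacksquare$

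\end{document}
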